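# A SHORT CONVERGENCE PROOF FOR PREFERENCE-BASED ROBUST REINFORCEMENT LEARNING WITH VERTICAL CUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence guarantees for preference-based robust reinforcement learning (PbRRL) with the Vertical Cutting Method for a Cuboid (VCMC). The setting is a linear reward elicited through error-free comparisons of trajectories. One inner product shows that each query compares one reward weight with the midpoint of its current interval. The exponential convergence of the ambiguity set follows by counting queries, and the suboptimality bound follows by considering a single worst-case parameter. The proof keeps the original hypotheses and needs no auxiliary result beyond the Cauchy–Schwarz inequality. It also lowers the factor $1+\sqrt{d-1}$ in the suboptimality bound to $\sqrt d$, which we show is best possible in every dimension $d\ge2$.

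## 1 INTRODUCTION

Reinforcement learning needs a reward function, but a decision-maker (DM) often finds it easier to compare two behaviors than to write one down. Preference-based methods therefore infer the reward from comparisons (Christiano et al., 2017; Wirth et al., 2017). A few comparisons leave many rewards plausible, and robust methods respond by optimizing against the least favorable of them (Armbruster & Delage, 2015; Zhu et al., 2023).

Anonymous (n.d.), which we call the source paper, develops this approach for linear rewards and error-free responses. It introduces VCMC, a query rule in the tradition of the polyhedral method of Toubia et al. (2004). Its main result has two parts: the ambiguity set shrinks exponentially to the true parameter (its Theorem 3.2), and the suboptimality of the robust policy is bounded at the same rate (its Theorem 3.3). We reprove both parts. Table 1 compares our argument with that of the source paper, which is the only earlier proof of these statements known to us.

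Table 1: Ingredients of the two convergence proofs.

| | Source paper | This paper |
|---|---|---|
| Effect of a query | Equivalence of a semi-infinite constraint and a linear system (its Theorem 3.1) | One inner product |
| Ambiguity set | Induction for containment, then orthogonal cuts of a cuboid for contraction | One scalar inequality gives both |
| Return to $\mathbb R^d$ | Separate Lipschitz estimate (its Proposition C.1) | One line, with squared norms |
| Policy bound | Three-term decomposition, maximization over the set, and a norm estimate for expected features | One worst-case parameter and a pointwise reward bound |
| Dimension factor | $1+\sqrt{d-1}$ | $\sqrt d$, which is optimal |

A convergence proof has to meet two challenges.

**Challenge 1: What does one response reveal?** Wei et al. (2026) study a closely related method with orthogonal cuts and control its progress through minimum enclosing balls. The source paper follows a sequence of cuboids, after matching queries with hyperplanes. We instead read each query directly as a yes-or-no question about one number. Such midpoint questions are classical in reward elicitation (Regan & Boutilier, 2009), and Ge et al. (2024) learn a linear utility from comparisons by one binary search per dimension.

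**Challenge 2: How does the remaining uncertainty affect the policy?** A pessimistic policy loses at most the amount by which the competing policy is underestimated. This principle is standard in offline reinforcement learning (Buckman et al., 2021; Jin et al., 2021; Zhu et al., 2023), and the source paper also uses it. We apply it at the competitor's worst-case parameter, so that only two scalar rewards have to be compared.

Bisection and pessimism are thus not new here, and both underlie the original proof. Our contributions are the following:

- We derive both guarantees directly from the definition of the algorithm, without the source paper's reformulation theorem or its auxiliary proposition.
- We obtain a smaller constant in the policy bound from this shorter argument.
- We show, by an example that the proofs do not need, that the new constant is attained.

Section 2 fixes the model, Section 3 recalls VCMC and states the two theorems, and Section 4 discusses tightness. All proofs are in Appendix A.

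## 2 The Preference-based Robust Model

This section recalls the setting of the source paper.

### 2.1 Markov Decision Process with a Linear Reward

Consider a Markov decision process with discrete or continuous states and actions, horizon $T<\infty$ and discount factor $\gamma\in[0,1]$. A known map $\phi$ assigns a feature vector in $\mathbb R^d$, $d\ge2$, to each transition. For $\theta\in\mathbb R^d$ and a policy $\pi$, put $r_\theta=\theta^\top\phi$ and

$$J_\theta(\pi)=\mathbb E_\pi\left[\sum_{t=0}^{T-1}\gamma^t r_\theta(S_t,A_t,S_{t+1})\right].\tag{1}$$

We write $\mathbf 1$ for the all-ones vector and $e_k$ for the $k$-th standard basis vector of $\mathbb R^d$.

**Assumption 2.1.** The DM's reward is $r_{\theta^\star}$ for some $\theta^\star\in\Theta_0:=\{\theta\in[0,1]^d\mid \mathbf 1^\top\theta=1\}$, and $\|\phi\|_2\le\overline B_\phi$ on every transition.

The true return is $J:=J_{\theta^\star}$.

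### 2.2 Ambiguity Set from Comparisons

A trajectory has the feature sum $z=\sum_{t=0}^{T-1}\gamma^t\phi(s_t,a_t,s_{t+1})$, so its return under $\theta$ is $\theta^\top z$. Query $n$ presents two trajectories $A$ and $B$, and we write $v_n=z_n^A-z_n^B$. The response is $\delta_n=1$ if $A$ is chosen and $\delta_n=-1$ otherwise.

**Assumption 2.2.** The responses are error-free: $\delta_n(\theta^\star)^\top v_n\ge0$ for every $n$. Ties may be resolved in either way.

After $n$ queries the ambiguity set is

$$\Theta_n=\{\theta\in\Theta_0\mid\delta_m\theta^\top v_m\ge0,\ m=1,\dots,n\}.\tag{2}$$

It is compact and contains $\theta^\star$. The source paper denotes the final such set by $\Theta_{\mathrm{PCNE}}$.

### 2.3 Robust Policy

Given $n$ responses, PbRRL returns a policy

$$\hat\pi_n\in\arg\max_\pi\hat J_n(\pi),\qquad \hat J_n(\pi):=\min_{\theta\in\Theta_n}J_\theta(\pi).\tag{3}$$

The minimum is attained because $J_\theta(\pi)$ is linear in $\theta$. For a maximizer $\pi^\star$ of $J$, set $\mathrm{SubOpt}(\pi)=J(\pi^\star)-J(\pi)$.

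## 3 Vertical Cutting as Scalar Bisection

### 3.1 The Initial Cuboid

VCMC works with the first $d-1$ weights. For $\mu\in\mathbb R^{d-1}$, let

$$R(\mu)=\Big(\mu_1,\dots,\mu_{d-1},\,1-\sum_{j=1}^{d-1}\mu_j\Big),\qquad \mathcal P_0=R^{-1}(\Theta_0),\qquad \mu^\star=R^{-1}(\theta^\star).$$

Let $\mathcal C_0$ be the smallest axis-aligned cuboid containing $\mathcal P_0$, with edge lengths $L_0=(L_{0,1},\dots,L_{0,d-1})$. For the simplex these lengths all equal $1$. We keep the general notation because the two theorems below, and their proofs, apply to any compact $\Theta_0\subset\{\theta\mid\mathbf 1^\top\theta=1\}$ containing $\theta^\star$.

### 3.2 Algorithm: Queries and Updates

Queries come in rounds of $d-1$. Throughout, write $n=i(d-1)+k$ with $i\ge0$ and $1\le k\le d-1$, so that query $n$ is the $k$-th query of round $i$.

> **Algorithm 1** Query $n$ of VCMC (Anonymous, n.d., Algorithm 2)
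>
> **Step 1:** Let $c$ be the center of $\mathcal C_{i(d-1)}$, the cuboid at the start of the round.
>
> **Step 2:** Select two trajectories whose feature difference $v_n$ satisfies, for some $\lambda>0$,
> $$v_{n,j}-v_{n,d}=\lambda\,(e_k)_j\quad(j=1,\dots,d-1),\qquad v_{n,d}=-\lambda c_k.\tag{4}$$
>
> **Step 3:** Observe $\delta_n$ and set
> $$\mathcal C_n=\mathcal C_{n-1}\cap\{\mu\mid\delta_nR(\mu)^\top v_n\ge0\}.\tag{5}$$

Comparing (2) with (5) gives $\Theta_n=R(\mathcal P_0\cap\mathcal C_n)$.

**Remark 3.1.** The source paper performs Step 2 by solving a mixed-integer program, its equation 8, which lists (4) and $\lambda>0$ among its constraints. Hence (4) is part of the definition of VCMC, and we allow any pair of trajectories that satisfies it. The system with $\lambda=1$ also appears in Wei et al. (2026, Theorem 3.1). Like the original theorems, ours concern the sequence that the algorithm generates. Neither version asserts that every environment contains trajectories with which Step 2 can be carried out.

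### 3.3 Convergence of the Ambiguity Set

Define $w_n\in\mathbb R^{d-1}$ by $w_{n,j}=L_{0,j}/2^{i+1}$ for $j\le k$ and $w_{n,j}=L_{0,j}/2^{i}$ for $j>k$. The first result is Theorem 3.2 of the source paper.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, the sets generated by VCMC have the following properties.*

1) *$\mu^\star\in\mathcal C_n$ for all $n\ge0$.*

2) *For $n=i(d-1)+k$ and every $\mu\in\mathcal C_n$,*
$$\|\mu-\mu^\star\|_2\le\|w_n\|_2=\sqrt{\sum_{j=1}^{k}\Big(\frac{L_{0,j}}{2^{i+1}}\Big)^2+\sum_{j=k+1}^{d-1}\Big(\frac{L_{0,j}}{2^{i}}\Big)^2}.\tag{6}$$

3) *$\lim_{n\to\infty}\mathcal C_n=\{\mu^\star\}$, both as a decreasing intersection and in Hausdorff distance.*

The proof, in Appendix A.1, rests on the observation that query $n$ asks on which side of $c_k$ the weight $\theta^\star_k$ lies. For the simplex, the responses therefore spell out binary expansions of $\theta_1^\star,\dots,\theta_{d-1}^\star$, one digit of each per round.

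### 3.4 Convergence of the Robust Policy

The second result is Theorem 3.3 of the source paper, with a smaller constant.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, with queries generated by VCMC, every $n\ge1$ and every policy $\pi$ satisfy*

$$J(\pi)-J(\hat\pi_n)\le T\sqrt d\,\|w_n\|_2\,\overline B_\phi.\tag{7}$$

*In particular, $\mathrm{SubOpt}(\hat\pi_n)\le T\,\overline B_n\overline B_\phi$ with $\overline B_n:=(1+\sqrt{d-1})\|w_n\|_2$, and $\mathrm{SubOpt}(\hat\pi_n)\to0$.*

The proof is in Appendix A.2. Since $\|w_n\|_2$ is nonincreasing, the bound for $n$ also holds for a policy computed from more than $n$ responses.

**Remark 3.4.** The source paper also describes a variant in which $\mathcal C_0\supseteq\mathcal P_0$ has arbitrary orthonormal edge directions $\alpha_1,\dots,\alpha_{d-1}$. There, $(e_k)_j$ and $c_k$ in (4) become $\alpha_{k,j}$ and $\alpha_k^\top c$. Then $v_n=\lambda\big((\alpha_k,0)-(\alpha_k^\top c)\mathbf 1\big)$, and so $R(\mu)^\top v_n=\lambda(\alpha_k^\top\mu-\alpha_k^\top c)$. Both theorems still hold: Appendix A.1 applies in the coordinates $\alpha_j^\top\mu$, which preserve Euclidean distances, and Appendix A.2 is unchanged.

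## 4 Tightness of the Bound

The next result shows that the factor $\sqrt d$ in (7) cannot be replaced by any smaller one.

**Proposition 4.1.** *Let $d\ge2$, $T\ge1$ and $\gamma=1$. For every sufficiently large integer $I$, there is an instance satisfying Assumptions 2.1 and 2.2 with $\overline B_\phi=1$ in which VCMC completes $n=I(d-1)$ queries and a maximizer in (3) has*

$$\mathrm{SubOpt}(\hat\pi_n)=T\sqrt d\,\|w_n\|_2.$$

The instance, given in Appendix A.3, places the true parameter and the worst-case parameter at opposite corners of the last cuboid. The best action has its feature vector parallel to their difference.

## 5 Conclusion

VCMC consists of $d-1$ interleaved binary searches. This observation and one comparison of rewards prove the exponential convergence of the ambiguity set and the asymptotic optimality of the robust policy, with the best possible dimension factor. A natural next question is what can be guaranteed when the available trajectories satisfy (4) only approximately.

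## AI Use Statement

This paper, including its proofs, was written by an AI model.

## REFERENCES

Anonymous. Query-efficient preference-based robust reinforcement learning from pairwise comparisons. Manuscript under double-blind review, n.d.

Benjamin Armbruster and Erick Delage. Decision making under uncertainty when preference information is incomplete. *Management Science*, 61(1):111–128, 2015.

Jacob Buckman, Carles Gelada, and Marc G. Bellemare. The importance of pessimism in fixed-dataset policy optimization. In *International Conference on Learning Representations*, 2021. arXiv:2009.06799.

Paul F. Christiano, Jan Leike, Tom Brown, Miljan Martic, Shane Legg, and Dario Amodei. Deep reinforcement learning from human preferences. *Advances in Neural Information Processing Systems*, 30, 2017.

Luise Ge, Brendan Juba, and Yevgeniy Vorobeychik. Learning linear utility functions from pairwise comparison queries. *arXiv preprint arXiv:2405.02612*, 2024.

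Ying Jin, Zhuoran Yang, and Zhaoran Wang. Is pessimism provably efficient for offline RL? In *International Conference on Machine Learning*, 2021. arXiv:2012.15085.

Kevin Regan and Craig Boutilier. Regret-based reward elicitation for Markov decision processes. In *Conference on Uncertainty in Artificial Intelligence*, 2009. arXiv:1205.2619.

Olivier Toubia, John R. Hauser, and Duncan I. Simester. Polyhedral methods for adaptive choice-based conjoint analysis. *Journal of Marketing Research*, 41(1):116–131, 2004.

Jiaxin Wei, Jia Liu, and Huifu Xu. Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. *arXiv preprint arXiv:2606.13418*, 2026.

Christian Wirth, Riad Akrour, Gerhard Neumann, and Johannes Fürnkranz. A survey of preference-based reinforcement learning methods. *Journal of Machine Learning Research*, 18(136):1–46, 2017.

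Banghua Zhu, Michael Jordan, and Jiantao Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. In *International Conference on Machine Learning*, pp. 43037–43067, 2023.

## A PROOFS

### A.1 Proof of Theorem 3.2

*Proof.* In vector form, (4) reads $v_n=\lambda(e_k-c_k\mathbf 1)$. The entries of $R(\mu)$ sum to $1$, so

$$R(\mu)^\top v_n=\lambda(\mu_k-c_k).$$

As $\lambda>0$, the update (5) imposes exactly the inequality $\delta_n(\mu_k-c_k)\ge0$. It involves only the $k$-th coordinate, and $\mu^\star$ satisfies it by Assumption 2.2. Hence every $\mathcal C_n$, like $\mathcal C_0$, is a product of intervals and contains $\mu^\star$. This proves 1).

The earlier queries of round $i$ leave the $k$-th interval untouched, so $c_k$ is still its midpoint and query $n$ halves it. After $n$ queries, the first $k$ intervals have been halved $i+1$ times and the others $i$ times. Thus $|\mu_j-\mu_j^\star|\le w_{n,j}$ for all $\mu\in\mathcal C_n$ and all $j$, which gives 2). Finally, 3) follows from 1) and 2), because $\|w_n\|_2\le2^{-i}\|L_0\|_2\to0$. □

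### A.2 Proof of Theorem 3.3

*Proof.* Let $\theta=R(\mu)\in\Theta_n$ attain the minimum defining $\hat J_n(\pi)$. Since $\theta^\star\in\Theta_n$ and $\hat\pi_n$ maximizes $\hat J_n$,

$$J(\hat\pi_n)\ge\hat J_n(\hat\pi_n)\ge\hat J_n(\pi)=J_\theta(\pi).$$

Put $x=\mu^\star-\mu$. As $\mu\in\mathcal C_n$, the Cauchy–Schwarz inequality and (6) give

$$\|\theta^\star-\theta\|_2^2=\|x\|_2^2+\Big(\sum_{j=1}^{d-1}x_j\Big)^2\le d\,\|x\|_2^2\le d\,\|w_n\|_2^2.$$

So $r_{\theta^\star}-r_\theta=(\theta^\star-\theta)^\top\phi\le\sqrt d\,\|w_n\|_2\overline B_\phi$ on every transition. The sum in (1) has $T$ terms with weights in $[0,1]$, and therefore

$$J(\pi)-J(\hat\pi_n)\le J(\pi)-J_\theta(\pi)\le T\sqrt d\,\|w_n\|_2\,\overline B_\phi.$$

For the remaining claims, take $\pi=\pi^\star$ and use $\sqrt d\le1+\sqrt{d-1}$ and $\|w_n\|_2\to0$. □

### A.3 Proof of Proposition 4.1

*Proof.* (i) *Parameters.* Put $h=2^{-I}$ and $\varepsilon=h\sqrt{d(d-1)}$, so that $\varepsilon=\sqrt d\,\|w_n\|_2$. Take $I$ large enough that $d(d-1)h\le1$ and $3\varepsilon\sqrt d\le1$. Let $a$ be the multiple of $h$ with $a\le1/d<a+h$, and define

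$$\theta^\star=R(a,\dots,a),\qquad\theta'=R(a+h,\dots,a+h),\qquad u=\frac{\theta^\star-\theta'}{\varepsilon}=\frac{d\,e_d-\mathbf 1}{\sqrt{d(d-1)}}.$$

Both parameters lie in $\Theta_0$ because $(d-1)(a+h)\le1$, and $u$ is a unit vector. Set $s=(\theta')^\top u$, so that $(\theta^\star)^\top u=s+\varepsilon$. From $\theta'_d<1/d\le\theta^\star_d$ we get $s<0\le s+\varepsilon$, and hence $|s|\le\varepsilon$.

(ii) *Environment.* There is one state, and each action is identified with its feature vector. The actions are

$$u,\qquad s\mathbf 1,\qquad q:=(s-\varepsilon)\mathbf 1,\qquad q+\varepsilon(e_k-b\mathbf 1)\quad\big(1\le k\le d-1,\ b\in h\mathbb Z\cap[0,1]\big).$$

Every action other than $u$ has entries of absolute value at most $3\varepsilon$, so all actions have norm at most $1$.

Each midpoint $c_k$ in the first $I$ rounds belongs to $h\mathbb Z\cap[0,1]$. The two trajectories that repeat $q+\varepsilon(e_k-c_k\mathbf 1)$ and $q$, respectively, therefore satisfy (4) with $\lambda=T\varepsilon$. The other constraints of the source paper's program only encode an absolute value in its objective. As there are finitely many trajectories, that program has an optimal solution at each step.

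Let the DM choose $A$ in a tie. The upper half of an interval is then kept exactly when $a\ge c_k$. Hence $\mathcal C_n=[a,a+h]^{d-1}$, and $\theta'\in\Theta_n$.

(iii) *Policies.* Under $\theta'$ every action has reward at most $s$, so $\hat J_n(\pi)\le Ts$ for every $\pi$. The policy that always plays $s\mathbf 1$ has return $Ts$ under every $\theta\in\Theta_0$, so it is a maximizer in (3). The policy that always plays $u$ has true return $T(s+\varepsilon)$. The former policy therefore has suboptimality at least $T\varepsilon$, and (7) gives equality. □
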